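\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\lhat{\hat\lambda}
\def\ind#1{\mathbf{1}\{#1\}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{Audit-Proof Conditional Risk Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users of a black-box model would like its risk to be controlled conditionally on the input, and no useful distribution-free method can promise this. Automatically adaptive conformal risk control lets an algorithm choose what to condition on, but its guarantee covers only features learned before calibration. We ask whether a calibrated predictor can withstand what is learned about it afterwards. An \emph{audit} is any test that inspects the predictor, reads $m$ new labeled examples, and rarely rejects when the conditional risk is exactly on target. We show that any $M$ given audits, however complex, can be passed under every distribution by one explicit procedure. With labels in a finite set $\cY$, order $m^2\log|\cY|+m\log M$ calibration examples suffice, and this order is necessary for standard coverage and segmentation losses. The dependence on $\cY$ is forced by an audit built from a Bell inequality. With real-valued labels, that audit needs only a constant number of examples and defeats every procedure at every calibration size. In contrast, an auditor that must exhibit a badly served group can be held to a violation $\epsilon$ with order $m/\epsilon^2$ examples, whatever the label space. This is optimal up to the logarithm of the number of thresholds.
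\end{abstract}

\section{INTRODUCTION}

Conformal risk control \citep{crc} tunes a threshold so that the expected loss of a prediction set stays below a level $\alpha$. The guarantee is an average over inputs, and it cannot be made conditional on the input without making the sets uninformative \citep{vovk,limits}. The usual compromise is to control the risk under every weighting of the inputs in a chosen class \citep{gibbs}.

\citet{blot} observe that in tasks such as segmentation nobody knows which class to choose. Their method, AA-CRC, trains a network or a forest to predict the errors of the model and then calibrates over the resulting features. This leaves a question open. Calibration changes the errors, so the same learner, run again on the deployed predictor, may find new features along which the risk is wrong. A skeptical user may also run a test that involves no features at all. Can a procedure anticipate all of this, and how much data does it need?

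We answer with three results. (1) Any given collection of tests of conditional validity can be passed, under every distribution on a finite label space. The procedure calls the tests as black boxes, and its sample size depends neither on their internal complexity nor on the covariate space. (2) This sample size is optimal. In particular, each bit of the label that the tests read has a cost, even if it does not affect the loss. (3) Withstanding an algorithm that outputs groups or features, as in AA-CRC, costs much less and is possible for all label spaces.

\subsection{Problem statement}

Examples $Z=(X,Y)\in\cX\times\cY$ are drawn independently from an unknown law $P$. A fixed model supplies nested sets $\cC_0(x)\subseteq\dots\subseteq\cC_K(x)$, where $K\ge2$. The loss $\ell(x,y,k)$ of $\cC_k(x)$ is nonincreasing in $k$, with $\ell(x,y,0)=1$ and $\ell(x,y,K)=0$. For instance, $\cC_k(x)$ may consist of the $k$ highest-scoring pixels and $\ell$ may be the false negative rate. A fractional threshold $u\in[0,K]$ randomizes between its two neighboring sets, so we extend $\ell$ by linear interpolation. Spaces are standard Borel, and all maps are assumed measurable.

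Fix $\alpha\in(0,1)$ and let $r_P(x,u)=\E_P[\ell(X,Y,u)\mid X=x]$. A threshold function $\lambda:\cX\to[0,K]$ is \emph{exact for $P$} if
\[
r_P(X,\lambda(X))=\alpha\quad\text{almost surely}.
\]
Every $P$ has an exact threshold, by continuity. A \emph{statistic of size $m$} is any map $T(\lambda;z_1,\dots,z_m)\in[0,1]$, which we read as a rejection probability. We write $P^mT(\lambda)$ for its mean on $m$ independent draws from $P$. It is an \emph{audit at level $\beta$} if
\begin{equation}\label{eq:audit}
Q^mT(\lambda)\le\beta\quad\text{for all $Q$ and $\lambda$ such that $\lambda$ is exact for $Q$}.
\end{equation}
An audit sees the entire function $\lambda$ and may contain arbitrary prior knowledge. Given the audits, our goal is a possibly randomized procedure that maps $n$ calibration examples to a threshold $\lhat$ with
\begin{equation}\label{eq:goal}
\E\big[P^mT(\lhat)\big]\le\beta+\epsilon\quad\text{for every $P$ and each of the audits $T$}.
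\end{equation}
Audits may reject sets for being too large, so a conservative answer does not achieve \eqref{eq:goal}.

Three examples show the range of the definition.
\begin{enumerate}
\item Train a network or a forest on half of the audit sample to output a weight $w:\cX\to[-1,1]$. Then test $\E[w(X)(\ell-\alpha)]=0$ on the other half with Hoeffding's inequality.
\item For the miscoverage loss and an exact threshold, the miscoverage indicators are Bernoulli$(\alpha)$ variables independent of the covariates. Any diagnostic of their dependence on the covariates is therefore an audit once its cutoff is set by simulation.
\item Suppose a downstream system processes $m$ cases and is proved to fail with probability at most $\beta$ whenever its threshold is exact. Its failure event is an audit, and \eqref{eq:goal} transfers the guarantee to $\lhat$.
\end{enumerate}

\subsection*{Related work}

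Guarantees over a class of weights are given by \citet{jung}, \citet{gibbs}, \citet{zhang} and \citet{blot}. More recent bounds on the conditional error itself depend on how well the conditional risk is approximated or estimated \citep{bao,recirc}. Diagnostics of conditional coverage are developed by \citet{cauchois}, \citet{braun} and \citet{zhou}.

The closest ancestors of our question are two results on forecasting. \citet{sandroni} shows that a sequential forecaster who knows nothing about the data can pass any finite-horizon test that passes the truth. That forecaster sees earlier test outcomes, whereas our predictor is frozen before the audit. Outcome indistinguishability \citep{oi} concerns frozen predictors and handles distinguishers with several samples by a hybrid argument, which loses a factor $m$ in the advantage. Hybrids also turn refutation into learning \citep{kothari}, and training a conditional model against a distinguisher by exponential weights is standard \citep{vadhan}. A direct combination of these tools costs order $m^3\log|\cY|$ examples. We reach $m^2\log|\cY|$ by bagging the hybrids, which is related to the stability of bagging \citep{soloff}.

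The expression $m\sqrt{\log|\cY|/n}$ also appears in the de Finetti theorem of \citet{brandao}. That theorem concerns a known symmetric law and can be viewed as a Bayesian counterpart of our upper bound. Quadratic gaps between detecting and learning are familiar \citep{kong,lee}. Our lower bound adds the parity game of \citet{chsh} and the correlations of \citet{pr}. We know of no earlier determination of the sample complexity of \eqref{eq:goal}. Finally, Theorem~\ref{thm:weights} is a version of multiaccuracy boosting \citep{kim}, and its rate resembles that of smooth boosting \citep{blanc}. The main contributions are Theorems~\ref{thm:main} and~\ref{thm:lower}.

\section{THEORY}

\subsection{Background}\label{sec:background}

We write $ph$ for the integral of a function $h$ under a distribution $p$. Any conditional distribution $q(\cdot\mid x)$ on $\cY$ defines a threshold
\[
\lambda_q(x)=\min\Big\{u\in[0,K]:\int\ell(x,y,u)\,q(dy\mid x)=\alpha\Big\}.
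\]
This threshold is exact for the law $Q=P_X\otimes q$, which has real covariates and simulated labels. So if an audit rejects $\lambda_q$ too often on real data, it distinguishes real labels from simulated ones. We will use this to improve $q$, through the following standard inequality \citep[see][]{cbl}.

\begin{lemma}\label{lem:ew}
Let $q_{t+1}\propto q_te^{\eta h_t}$ be probability distributions, where $\eta>0$ and each $\eta h_t$ takes values in an interval of length one. For every distribution $p$,
\[
\sum_{t=1}^R(p-q_t)h_t\le\frac{\KL(p\|q_1)}{\eta}+\frac{3\eta}{4}\sum_{t=1}^R\Var_{q_t}(h_t).
\]
\end{lemma}
\begin{proof}
Assume $\KL(p\|q_1)<\infty$. Since $e^v\le1+v+\frac34v^2$ for $v\le1$,
\[
\KL(p\|q_t)-\KL(p\|q_{t+1})=\eta\,ph_t-\log\big(q_te^{\eta h_t}\big)\ge\eta(p-q_t)h_t-\tfrac34\eta^2\Var_{q_t}(h_t).
\]
Summing over $t$ gives the claim.
\end{proof}

We will also use a special case. Start from the uniform distribution $\nu_1$ on $[M]=\{1,\dots,M\}$, take gains $g_t(j)\in[-1,1]$, and use the rate $\sqrt{\log M/R}$ with $R\ge4\log M$. Then
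\begin{equation}\label{eq:hedge}
\sum_{t=1}^R\big(g_t(j)-\nu_tg_t\big)\le2\sqrt{R\log M}\qquad\text{for all }j\in[M].
\end{equation}

A statistic has $m$ arguments, but the update needs a function of one example. For a symmetric statistic $T$, the hybrid identity
\begin{equation}\label{eq:hybrid}
P^mT-Q^mT=\sum_{s=1}^m\big(P^{m-s}\otimes Q^{s-1}\otimes(P-Q)\big)T
\end{equation}
provides one: in each term, fill the first $m-1$ arguments with data and leave the last free. The resulting function lies in $[0,m]$. Bounding its variance by $m^2$ leads to order $m^2$ rounds of $m$ examples each. The next section reduces the variance to order $m$ without increasing the order of the batch size.

Finally, let $\phi_k(u)=\min\{1,(k-u)_+\}$. Every conditional risk curve is a mixture of these ramps:
\begin{equation}\label{eq:ramps}
r_P(x,u)=\sum_{k=1}^Kp(k\mid x)\phi_k(u),\qquad p(k\mid x)=r_P(x,k-1)-r_P(x,k).
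\end{equation}
Here $p(\cdot\mid x)$ is the conditional law of a randomized \emph{score} $S\in[K]$ with $\P(S>k\mid X,Y)=\ell(X,Y,k)$; compare \citet{recirc}. For the miscoverage loss, $S$ is the index of the first set that contains $Y$.

\subsection{Main results}

We begin with the variance bound. It holds for every bounded symmetric function, including those that change completely when one argument changes.

\begin{lemma}\label{lem:bag}
Let $1\le s\le m$, let $F$ be a symmetric function of $s$ examples with values in $[0,1]$, and let $Z_1',\dots,Z_{2m}'$ be independent draws from $Q$. Let $U(z)$ be the average of $F(Z_A',z)$ over all subsets $A\subseteq[2m]$ of size $s-1$. Then $\E[\Var_Q(U)]\le1/(4s)$.
\end{lemma}
\begin{proof}
The decomposition of \citet{hoeffding} writes $F(z_1,\dots,z_s)=\sum_{B\subseteq[s]}F_{|B|}(z_B)$, where each $F_k$ with $k\ge1$ is symmetric and has $Q$-mean zero in each argument. Terms with different index sets are orthogonal. Hence, with $\sigma_k^2=Q^kF_k^2$,
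\[
\sum_{k=1}^s\binom sk\sigma_k^2=\Var_{Q^s}(F)\le\frac14.
\]
A fixed subset of $[2m]$ of size $k-1$ is contained in a uniformly chosen $A$ with probability
\[
\theta_k=\binom{s-1}{k-1}\Big/\binom{2m}{k-1}\le2^{-(k-1)}.
\]
Subtracting $QU$ from $U$ removes exactly the terms that do not involve $z$, so
\[
U(z)-QU=\sum_{k=1}^s\theta_k\sum_{B\subseteq[2m],\,|B|=k-1}F_k(Z_B',z).
\]
By orthogonality and the bound $k\theta_k\le1$,
\[
\E[\Var_Q(U)]=\sum_{k=1}^s\theta_k^2\binom{2m}{k-1}\sigma_k^2=\frac1s\sum_{k=1}^sk\theta_k\binom sk\sigma_k^2\le\frac1{4s}.\qedhere
\]
\end{proof}

The procedure takes statistics $T_1,\dots,T_M$ of size $m$, an initial conditional distribution $q_1$, and a number $L\ge\log2$. Set
\[
R=\lfloor n/(3m)\rfloor,\qquad\eta=\sqrt{L/(mR)},\qquad\kappa=\sqrt{\log M/R},
\]
and let $\nu_1$ be uniform on $[M]$. In round $t=1,\dots,R$, put $\lambda_t=\lambda_{q_t}$ and do the following.
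\begin{enumerate}
\item Take $3m$ unused examples. Keep $m$ of them as $Z_1,\dots,Z_m$. Replace the labels of the others by independent draws from $q_t(\cdot\mid X)$, obtaining $Z_1',\dots,Z_{2m}'$.
\item For each $s\in[m]$, independently draw an index $J_s\sim\nu_t$, a uniform subset $A_s\subseteq[2m]$ of size $s-1$, and a uniform permutation $\pi_s$ of $m$ arguments. Define
\[
h_t(z)=\sum_{s=1}^mT_{J_s}\big(\lambda_t;\pi_s(Z_1,\dots,Z_{m-s},Z_{A_s}',z)\big).
\]
\item Update $q_{t+1}(dy\mid x)\propto q_t(dy\mid x)\,e^{\eta h_t(x,y)}$ for every $x$.
\item Update $\nu_{t+1}(j)\propto\nu_t(j)e^{\kappa g_t(j)}$, where $g_t(j)=T_j(\lambda_t;Z_1,\dots,Z_m)-T_j(\lambda_t;Z_1',\dots,Z_m')$.
\end{enumerate}
At the end, draw one round $\tau$ uniformly from $[R]$ and return $\lhat=\lambda_\tau$. This threshold is exact for $\hat Q=P_X\otimes q_\tau$.

\begin{theorem}\label{thm:main}
For every $P$ with $\E[\KL(P_{Y\mid X}\|q_1(\cdot\mid X))]\le L$ and every $j\in[M]$,
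\[
\E\big[P^mT_j(\lhat)-\hat Q^mT_j(\lhat)\big]\le\epsilon:=7\sqrt{\frac{m^2L+m\log M}{n}}.
\]
Consequently, if $T_j$ is an audit at level $\beta$, it rejects $\lhat$ with probability at most $\beta+\epsilon$. If $2\le|\cY|<\infty$, taking $q_1$ uniform and $L=\log|\cY|$ gives these conclusions for every $P$.
\end{theorem}
\begin{proof}
If $\epsilon\ge1$, any output will do. Otherwise $n\ge3m$ and $R\ge n/(6m)>8(mL+\log M)$. Thus $\eta m\le1$, and \eqref{eq:hedge} applies.

Fix a round $t$, and let $\E_t$ denote expectation given the earlier rounds. Put $Q_t=P_X\otimes q_t$. Given the earlier rounds, the $Z_i$ have law $P$, the $Z_i'$ have law $Q_t$, and all of them are independent. Let $\bar T$ be the average of $\sum_j\nu_t(j)T_j(\lambda_t;\cdot)$ over permutations of the arguments, and let $\Delta_t=P^m\bar T-Q_t^m\bar T$. By \eqref{eq:hybrid} and the definition of $g_t$,
\begin{equation}\label{eq:mean}
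\E_t[(P-Q_t)h_t]=\Delta_t=\E_t[\nu_tg_t].
\end{equation}

Next we bound the variance of $h_t$. Averaging over the draws in step 2 turns $h_t$ into $\bar h=\sum_sU_s$, where $U_s(z)$ is the average over $A$ of $\bar T(Z_1,\dots,Z_{m-s},Z_A',z)$. Conditionally on the $Z_i$, Lemma~\ref{lem:bag} applies to each $U_s$. Minkowski's inequality then gives
\[
\big(\E_t\Var_{Q_t}(\bar h)\big)^{1/2}\le\sum_{s=1}^m\frac1{2\sqrt s}\le\sqrt m.
\]
Given the outcome of step 1, $h_t(z)-\bar h(z)$ is, for each $z$, a sum of $m$ independent centered terms of variance at most $1/4$. The cross term with $\bar h$ has mean zero, so
\begin{equation}\label{eq:var}
\E_t\Var_{Q_t}(h_t)=\E_t\Var_{Q_t}(\bar h)+\E_t\Var_{Q_t}(h_t-\bar h)\le\frac{5m}4.
\end{equation}

Now apply Lemma~\ref{lem:ew} separately at each $x$, with $p=P_{Y\mid X=x}$. This is allowed because $h_t\in[0,m]$. Integrate over $P_X$, which is the covariate law of both $P$ and $Q_t$. The mean of a conditional variance is at most the total variance, so for every realization of the procedure,
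\[
\sum_{t=1}^R(P-Q_t)h_t\le\frac L\eta+\frac{3\eta}4\sum_{t=1}^R\Var_{Q_t}(h_t).
\]
Taking expectations and using \eqref{eq:mean} and \eqref{eq:var}, we obtain
\[
\sum_{t=1}^R\E\Delta_t\le\frac L\eta+\eta mR=2\sqrt{mLR}.
\]

Finally, $\E_tg_t(j)=P^mT_j(\lambda_t)-Q_t^mT_j(\lambda_t)$. By \eqref{eq:hedge} and \eqref{eq:mean}, the quantity in the theorem is
\[
\frac1R\sum_{t=1}^R\E g_t(j)\le2\sqrt{\frac{mL}R}+2\sqrt{\frac{\log M}R}\le\sqrt{\frac{8(mL+\log M)}R}\le\epsilon.
\]
The claim about audits follows from \eqref{eq:audit} with $Q=\hat Q$. The last claim holds because the divergence from the uniform distribution never exceeds $\log|\cY|$.
\end{proof}

The procedure does not need to know which statistics are valid audits. We may therefore let the $T_j$ be all programs of at most $mL$ bits, run with a fixed time limit, and lose only a constant factor in $n$. In this form, which is not computationally practical, the user supplies neither a function class nor a test.

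We now turn to auditors that must say where the risk is wrong. A \emph{weight learner of size $m$} is any algorithm that maps a threshold function and $m$ examples to a function $w:\cX\to[-1,1]$.

\begin{theorem}\label{thm:weights}
Let $\cY$ be arbitrary and let $\cA_1,\dots,\cA_M$ be weight learners of size $m$. There is a procedure using $n$ examples such that, for every $P$ and $j$,
\[
\E\big[w_j(X)\big(\ell(X,Y,\lhat(X))-\alpha\big)\big]\le\epsilon':=5\sqrt{\frac{m\log K+\log M}{n}}.
\]
Here $w_j$ is the output of $\cA_j$ on $\lhat$ and $m$ new examples, and $(X,Y)$ is a further new example.
\end{theorem}
\begin{proof}
Assume $\epsilon'<1$ and put $R=\lfloor n/(2m)\rfloor\ge n/(4m)$. Then $R\ge4\log K$ and $mR\ge4\log M$. We model the score instead of the label. Start with $q_1(\cdot\mid x)$ uniform on $[K]$, and let $\lambda_t(x)$ be the smallest solution of $\sum_kq_t(k\mid x)\phi_k(u)=\alpha$. Write
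\[
\mu_t(w)=\int w(x)\big(r_P(x,\lambda_t(x))-\alpha\big)\,P_X(dx).
\]

In round $t$, run each $\cA_j$ on $\lambda_t$ and the same $m$ unused examples to obtain $w_{t,j}$. Then read $m$ more examples one at a time. After each, update a distribution on $[M]$ by exponential weights, with gains $w_{t,j}(X)(\ell(X,Y,\lambda_t(X))-\alpha)$ and rate $\sqrt{\log M/(mR)}$. This distribution starts uniform and is carried over between rounds. Let $\bar\nu_t$ be the average of the $m$ distributions held just before these updates, and put $\bar w_t=\sum_j\bar\nu_t(j)w_{t,j}$. Each example is independent of the weights and the distribution held before it is read. Thus \eqref{eq:hedge}, applied to all $mR$ steps, gives
\begin{equation}\label{eq:w1}
\frac1R\sum_{t=1}^R\E\big[\mu_t(w_{t,j})-\mu_t(\bar w_t)\big]\le2\sqrt{\frac{\log M}{mR}}.
\end{equation}

End the round by updating $q_t$ with $h_t(x,k)=\bar w_t(x)\phi_k(\lambda_t(x))$ and rate $\eta=2\sqrt{\log K/R}\le1$. At each $x$ this function has range at most $1$ and variance at most $1/4$. By \eqref{eq:ramps},
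\[
\sum_k\big(p(k\mid x)-q_t(k\mid x)\big)h_t(x,k)=\bar w_t(x)\big(r_P(x,\lambda_t(x))-\alpha\big).
\]
Lemma~\ref{lem:ew}, integrated over $x$, therefore gives
\begin{equation}\label{eq:w2}
\frac1R\sum_{t=1}^R\mu_t(\bar w_t)\le\frac{\log K}{\eta R}+\frac{3\eta}{16}\le\sqrt{\frac{\log K}R}.
\end{equation}
Return $\lambda_\tau$ for a uniform round $\tau$. The expectation in the theorem equals $R^{-1}\sum_t\E\mu_t(w_{t,j})$. By \eqref{eq:w1} and \eqref{eq:w2}, it is at most $2\sqrt{m\log K/n}+4\sqrt{\log M/n}\le\epsilon'$.
\end{proof}

Three choices of learner connect this result to AA-CRC.
\begin{enumerate}
\item Suppose $w_j\ge0$ and $\E[w_j(X)]\ge\gamma>\epsilon'/\alpha$. Running the procedure at level $\alpha-\epsilon'/\gamma$ makes the risk under the tilt $w_j$ at most $\alpha$. This is the guarantee sought by \citet{blot}, for a weight learned after deployment.
\item Suppose an algorithm learns an embedding $\Phi$ of any dimension, with $\|\Phi(x)\|\le1$, from $\lhat$ and $m-1$ examples. With the remaining example $(X_0,Y_0)$, set $w(x)=(\ell(X_0,Y_0,\lhat(X_0))-\alpha)\Phi(X_0)^\top\Phi(x)$. The theorem then gives $\E\big\|\E[\Phi(X)(\ell-\alpha)\mid\Phi,\lhat]\big\|^2\le\epsilon'$, which covers all linear functions of the new embedding.
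\item Suppose a competing method learns a threshold $\lambda'$ from $m$ examples, and set $w=(\lambda'-\lhat)/K$. The antiderivative $I(x,y,u)=K^{-1}\int_0^u(\alpha-\ell(x,y,v))\,dv$ is convex in $u$. Hence $\E[I(X,Y,\lhat(X))]\le\E[I(X,Y,\lambda'(X))]+\epsilon'$, so $\lhat$ is competitive on the objective underlying AA-CRC.
\end{enumerate}

\subsection{Lower bounds}

Only one number per example, its loss, enters the definition of exactness. One might therefore expect the factor $\log|\cY|$ in Theorem~\ref{thm:main} to be an artifact of simulating whole labels. We now show that it is necessary.

Say that the task has \emph{width $d$}, for an integer $d\ge0$, if $\cX$ is infinite and there is a threshold $u_0$ with the following property. For every $x$, at least $2^d$ labels have $\ell(x,y,u_0)=0$, and at least $2^d$ labels have $\ell(x,y,u_0)=1$. Throughout, $b=\min\{\alpha,1-\alpha\}$.

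\begin{theorem}\label{thm:lower}
For all $\alpha,\beta,\delta\in(0,1)$ there are $c>0$ and $m_0$ such that the following holds. For every task of width $d$, every $m\ge m_0$ and every $M\ge1$, there are $M$ audits of size $m$ at level $\beta$ such that any procedure with
\[
n\le c\,\big(m^2(d+1)+m\log M\big)
\]
is rejected by one of them with probability at least $1-\delta$ under some $P$.
\end{theorem}

The idea is to let the labels at two different covariates satisfy a parity relation. The relation cannot hold reliably if both labels are as random as exactness requires. Yet neither label reveals which side of $u_0$ the other lies on. The audit thus benefits from seeing two related covariates, while the procedure benefits only from having seen the very same covariate.

\begin{proof}
It suffices to prove the bound for the larger of the two terms and then halve $c$. Steps 1 to 3 treat $m^2(d+1)$ with a single audit. Step 4 treats $m\log M$ when it is the larger term.

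\emph{Step 1: the audit.} Choose $s_0$ with $(1+b^2)^{s_0}\ge1/\beta$. Choose $s_1$ so that a Binomial$(s_1,1/4)$ variable is at least $s_0$ with probability at least $1-\delta/3$. If $m$ balls fall uniformly into $N=\lceil m^2/C\rceil$ boxes, the number of boxes with two or more balls converges in law to Poisson$(C/2)$ as $m\to\infty$; this is the classical birthday limit. Choose $C$ and $m_0$ so that, for $m\ge m_0$, this number is at least $s_1$ with probability at least $1-\delta/3$.

Select distinct covariates $x=(k,i)$, with \emph{block} $k\in[N]$ and \emph{position} $i\in\{0,\dots,d\}$. At each of them, identify $2^{d+1}$ labels with pairs $(B,W)$. Here $B=\ell(x,y,u_0)\in\{0,1\}$, and $W$ has one bit $W_{i'}$ for each position $i'\ne i$. Given $\lambda$, put $e(x)=\ind{\lambda(x)\ge u_0}$. The audit reads any other label as $(e(x),0)$, and it ignores examples with other covariates.

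In each block containing at least two audit examples, the audit pairs the first two. Consider a pair with covariates $x,x'$, positions $i,i'$ and labels $(B,W),(B',W')$. Call it \emph{consistent} if
\[
B=B'\quad\text{when }i=i',\qquad\qquad W_{i'}\oplus W_i'=BB'\quad\text{when }i\ne i',
\]
where $\oplus$ is addition modulo two. Call it \emph{surprising} if $B\ne e(x)$ and $B'\ne e(x')$. The audit rejects when all pairs are consistent and at least $s_0$ are surprising.

\emph{Step 2: its level.} Let $\lambda$ be exact for $Q$, and condition on the audit covariates. If $e(x)=1$, labels with $B=0$ have loss zero at $\lambda(x)$, so exactness forces $Q(B=1\mid x)\ge\alpha$. If $e(x)=0$, labels with $B=1$ have loss one at $\lambda(x)$, so $Q(B=0\mid x)\ge1-\alpha$. In both cases $Q(B=e(x)\mid x)\ge b$.

Fix a pair, and let $p=Q(B\ne e(x)\mid x)$ and $p'=Q(B'\ne e(x')\mid x')$. We claim that
\begin{equation}\label{eq:bell}
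\P(\text{inconsistent})\ge b^2pp'=b^2\,\P(\text{surprising}).
\end{equation}
Assume $pp'>0$. Each value of $B$ has probability at least $bp$, and each value of $B'$ has probability at least $bp'$. The two labels are independent, so each of the four values of $(B,B')$ has probability at least $b^2pp'$. This proves \eqref{eq:bell} when $i=i'$.

When $i\ne i'$, draw four independent bits: $\omega_a$ from the law of $W_{i'}$ given $B=a$, and $\omega_{a'}'$ from the law of $W_i'$ given $B'=a'$, for $a,a'\in\{0,1\}$. The four equations $\omega_a\oplus\omega_{a'}'=aa'$ cannot all hold, since their left sides sum to $0$ modulo two and their right sides sum to $1$. Therefore
\[
\sum_{a,a'}\P(\text{inconsistent}\mid B=a,B'=a')\ge1,
\]
and \eqref{eq:bell} follows.

By \eqref{eq:bell}, the variable $\ind{\text{consistent}}(1+b^2\ind{\text{surprising}})$ has mean at most one. The pairs are disjoint, so the product of these variables also has mean at most one. When the audit rejects, the product is at least $1/\beta$. Markov's inequality gives \eqref{eq:audit}.

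\emph{Step 3: its power.} We draw $P$ at random. Let $X$ be uniform on the $N(d+1)$ selected covariates, and assign each a fixed label $(B^x,W^x)$ as follows. The bits $B^x$ are independent and fair. For each block $k$ and positions $i<i'$, the bit $W^{(k,i)}_{i'}$ is a further independent fair bit, and
\[
W^{(k,i')}_i=W^{(k,i)}_{i'}\oplus B^{(k,i)}B^{(k,i')}.
\]
Under this $P$, every pair is consistent.

Given all the $B^x$, these couples of bits are independent, and either bit of a couple is fair on its own. Hence, for any set $V$ of covariates, the conditional law of the labels on $V$ depends only on $(B^x)_{x\in V}$. It follows that, given the labels on $V$, the bits $(B^x)_{x\notin V}$ remain independent and fair.

With probability at least $1-\delta/3$, the audit forms at least $s_1$ pairs. Consider the first $s_1$. The probability that one of their covariates occurs in the calibration sample is at most $2s_1n/(N(d+1))$. This is at most $\delta/3$ when $n\le\delta m^2(d+1)/(6s_1C)$. Outside these two exceptional events, condition on all covariates, the calibration labels and $\lhat$. The $s_1$ pairs lie in different blocks, so they are independently surprising, each with probability at least $1/4$. The rejection probability, averaged over $P$, is therefore at least $1-\delta$. The same holds for some fixed $P$.

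\emph{Step 4: many audits.} Now suppose $\log M>m$, and put $N=\lfloor\log_2M\rfloor\ge m$. Let
\[
\rho=4\big(\sqrt{2\log(1/\beta)}+\sqrt{2\log(2/\delta)}\big)/\sqrt m,
\]
which is at most $b$ if $m_0$ is large. For $f\in\{\pm1\}^N$, let $P_f$ have a uniform covariate on $N$ points. At each $x$ it uses two fixed labels, with losses $1$ and $0$ at $u_0$, and gives the first probability $\alpha+\rho f_x$.

Audit $f$ sets $w(x)=\sign(r_{P_f}(x,\lambda(x))-\alpha)$ on these points and $w=0$ elsewhere. It rejects if the sample mean of $w(X)(\ell(X,Y,\lambda(X))-\alpha)$ exceeds $\sqrt{2\log(1/\beta)/m}$. By Hoeffding's inequality, it has level $\beta$.

Define the guess $\hat f_x=1$ if $\lhat(x)>u_0$, and $\hat f_x=-1$ otherwise. By monotonicity, a wrong guess implies $|r_{P_f}(x,\lhat(x))-\alpha|\ge\rho$. If at least $N/4$ guesses are wrong, the audited mean has expectation at least $\rho/4$ under $P_f$. Audit $f$ then rejects with probability at least $1-\delta/2$.

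Take $f$ uniform. Comparing each label with a Bernoulli$(\alpha)$ label shows that the mutual information between $f$ and the calibration sample is at most $n\rho^2/(\alpha(1-\alpha))$. A fixed guess has fewer than $N/4$ errors with probability at most $e^{-N/8}$. By Fano's inequality, $\hat f$ has fewer than $N/4$ errors with probability at most
\[
\frac8N\Big(\frac{n\rho^2}{\alpha(1-\alpha)}+\log2\Big).
\]
This is at most $\delta/2$ if $m_0$ is large and $n/(m\log M)$ is below a small constant. Averaging over $f$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:infinite}
Suppose $\cX$ is infinite and, for some $u_0$ and every $x$, each of the losses $0$ and $1$ at $u_0$ is attained by infinitely many labels. There is a single audit at level $\beta$, of size $m_0(\alpha,\beta,\delta)$, such that for every $n$ and every procedure, some $P$ makes the rejection probability at least $1-\delta$.
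\end{corollary}
\begin{proof}
In Step 1, allow all positions $i\ge0$ and let $W$ range over the countably many bit sequences with finite support. The audit no longer depends on $d$, and Step 2 is unchanged. Given $n$, apply Step 3 with $d$ sufficiently large, setting all later bits to zero.
\end{proof}

Theorem~\ref{thm:weights} still applies to these tasks. So every weight learner can be withstood while some audit cannot: refuting conditional validity is strictly easier than locating a violation of it.

Our last result shows that the rates $m/\sqrt n$ and $\sqrt{m/n}$ in Theorems~\ref{thm:main} and~\ref{thm:weights} are also sharp when they are small.

\begin{theorem}\label{thm:rates}
There is a universal $c>0$ such that, for every task of width $0$, every odd $m$ and every $n\ge1$, the following exist:
\begin{enumerate}
\item a weight learner of size $m$ against which every procedure using $n$ examples has, under some $P$, $\E[w(X)(\ell(X,Y,\lhat(X))-\alpha)]\ge cb\min\{1,\sqrt{m/n}\}$;
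\item an audit of size $2m$ at level $1/2$ that rejects every such procedure, under some $P$, with probability at least $1/2+cb\min\{1,m/\sqrt n\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\psi(\mu)$ be the mean of the majority of $m=2k+1$ independent signs with mean $\mu$. Then $\psi(0)=0$ and $\psi'(\mu)=m\binom{2k}k4^{-k}(1-\mu^2)^k$. Thus $\psi$ is increasing and $m$-Lipschitz, and
\begin{equation}\label{eq:psi}
\psi(\mu)\ge c_1\min\{1,\mu\sqrt m\}\qquad\text{for }\mu\in[0,1],
\end{equation}
with a universal $c_1>0$.

Let $N\ge2n$ and $\rho=1/(4\sqrt n)$, and draw $f$ uniformly from $\{\pm1\}^N$. The covariate is $X=(J,V)$, where $J$ is uniform on $[N]$ and, independently, $V\in\{\pm1\}^N$ has independent coordinates with means $\rho f_i$. At each $x$, fix labels $y_+$ and $y_-$ with losses $1$ and $0$ at $u_0$, and set $Y=y_{f_J}$. Write $a_\pm(x)=\ell(x,y_\pm,\lhat(x))-\alpha$. Either $a_+(x)=1-\alpha$ or $a_-(x)=-\alpha$, so $|a_+|+|a_-|\ge b$.

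Let $\mathcal E\in[0,1]$ be the mean of $|a_{f_J}(X)|$ over a new $X$, given $f$ and $\lhat$. We first show that $\E\mathcal E\ge b/8$. With probability at least $1/2$, the new index $J=i$ is absent from the calibration sample. Condition on such a choice of indices, on the other coordinates of $f$ and of all the vectors $V$, and on the randomness of the procedure. Then $(X,\lhat(X))$ is a function of $n+1$ signs with mean $\rho f_i$. Their two possible laws have divergence $(n+1)\rho\log\frac{1+\rho}{1-\rho}\le1/3$, and hence total variation distance at most $1/2$. The conditional mean of $|a_{f_i}(X)|$ is thus at least $b/4$, which proves the claim.

The weight learner takes the majority $v_i$ of the $i$th coordinates of its $m$ vectors $V$. It outputs $w(x)=\sign a_{v_i}(x)$ at covariates with index $i$. On inputs outside the construction it acts arbitrarily. Given $f$ and $\lhat$, the $v_i$ are independent, and each equals $f_i$ with probability $(1+\psi(\rho))/2$. The product $w(x)a_{f_i}(x)$ equals $|a_{f_i}(x)|$ when $v_i=f_i$, and is at least $-|a_{f_i}(x)|$ otherwise. So the mean $\mu$ of $w(X)(\ell-\alpha)$ over a new example satisfies
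\[
\E[\mu\mid f,\lhat]\ge\psi(\rho)\,\mathcal E,\qquad\Var(\mu\mid f,\lhat)\le1/N.
\]
Averaging over $f$ and using \eqref{eq:psi} proves the first part.

The audit computes $w$ from $m$ examples. For each of $m$ further examples it draws a sign with mean $w(X)(\ell-\alpha)$, and it rejects if their majority is positive. These signs are fair for an exact threshold, so the level is $1/2$. In our construction the rejection probability is $(1+\E\psi(\mu))/2$. By the Lipschitz bound and \eqref{eq:psi},
\[
\E\psi(\mu)\ge\E\psi\big(\psi(\rho)\mathcal E\big)-\frac m{\sqrt N}\ge\frac{c_1b}8\min\{1,\psi(\rho)\sqrt m\}-\frac m{\sqrt N}.
\]
Applying \eqref{eq:psi} once more and taking $N$ large proves the second part.
\end{proof}

\subsection{Computing $\lhat$}

The updates are defined at every $x$, but they only need to be carried out where a threshold is requested. For Theorem~\ref{thm:main}, we store the examples and random draws of each round and replay the updates at the new covariate. Suppose that $\cY$ is finite and that the audits evaluate $\lambda$ only at the examples they are given. After caching $\lambda_t$ at the examples of round $t$, one prediction takes at most $n|\cY|$ calls to the audits. Training takes $O(n^2|\cY|+MR)$ calls. This is polynomial in $|\cY|$, and therefore exponential in the number of pixels when the audits read whole masks.

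The procedure of Theorem~\ref{thm:weights} has no such cost. It runs each learner $R$ times, and one prediction takes $O(R(K+M))$ arithmetic operations and weight evaluations.

\section{RESULTS FOR TWO TASKS}

We now specialize the bounds to the two applications of \citet{blot}. For audits, we hold $\alpha$, $\beta$ and $\epsilon<1-\beta$ fixed and take $m$ large.

\subsection{Regression task}

Let $\ell$ be the miscoverage loss. Suppose first that the response takes $K$ values and that $\cC_k(x)$ contains the $k$ values closest to a point prediction. Taking $u_0=\lfloor K/2\rfloor$ gives width $d=\lfloor\log_2K\rfloor-1$. By Theorems~\ref{thm:main} and~\ref{thm:lower}, the number of calibration examples needed to pass $M$ arbitrary audits is
\[
\Theta\big(m^2\log K+m\log M\big).
\]

Now let the response be real-valued, and suppose $\cC_{u_0}(x)$ is a bounded interval of positive length for some $u_0$ and all $x$. Corollary~\ref{cor:infinite} applies, so some audit of constant size cannot be passed in a distribution-free way. Theorem~\ref{thm:main} offers two remedies. If the conditional density is at most $e^L$ times a reference density, the theorem applies with that $L$. Alternatively, we may regard the score $S$ of Section~\ref{sec:background} as the label, with loss $\phi_S(u)$. By \eqref{eq:ramps}, this leaves the conditional risk unchanged. Audits for this reduced task, which include the diagnostics based on covariates and coverage indicators, can be passed under every $P$ with $L=\log K$.

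\subsection{Semantic segmentation}

Let the labels be nonempty masks on $K$ pixels, let $\cC_k(x)$ contain the $k$ highest-scoring pixels, and let $\ell$ be the false negative rate. Take $u_0=\lfloor K/2\rfloor$. Masks inside $\cC_{u_0}(x)$ have loss zero, and masks disjoint from it have loss one. The task therefore has width $\lfloor K/2\rfloor-1$, whichever network produced the scores. Passing $M$ arbitrary audits requires
\[
\Theta\big(m^2K+m\log M\big)
\]
calibration images. Holding $M$ weight learners to a violation $\epsilon'$ requires only $O((m\log K+\log M)/\epsilon'^2)$ images, even if they read the full masks. The cost of withstanding learned groups thus grows logarithmically in the number of pixels, while the cost of withstanding arbitrary tests grows linearly.

\section{CONCLUSION AND FUTURE WORK}

Exact conditional risk cannot be attained without assumptions. We have shown that, for finite label spaces, it can be imitated well enough to pass any tests specified in advance, and we have determined the amount of data this takes. Passing does not make the conditional risk exact. Indeed, Theorem~\ref{thm:main} also shows that a published audit with $m$ much smaller than $\sqrt{n/\log|\cY|}$ can be passed by any developer with $n$ examples and enough computation, whatever the distribution.

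Our guarantees assume independent examples and average over the calibration sample and the final random round. We have not run experiments. The bound of Theorem~\ref{thm:main} is sharp in $(m,|\cY|,M)$ at fixed accuracy and in $(m,\epsilon)$ for a fixed label set, but the joint dependence on $|\cY|$ and $\epsilon$ remains open. We also do not know whether the factor $\log K$ in Theorem~\ref{thm:weights} is needed.

\end{document}
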